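# Asymptotic error constants of progressive root-finding formulae and a Cauchy law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Progressive root-finding formulae, such as the reparameterization-based method (RBM) of Wang, Qian and Chen, interpolate $m$ data at every previous iterate and are credited with order $m+1$. We ask what their asymptotic error constant is. For a polynomial, and a regular non-terminating run converging to a simple root, the ratios $e_{n+1}/e_n^{m+1}$ are governed by the nearest *obstacles*. These are branch points of an inverse function, or earlier iterates lying on another branch. A single nearest obstacle gives an explicit limit. For real data, a conjugate pair whose argument is an irrational multiple of $\pi$ gives unbounded ratios with a Cauchy distribution. This happens when the RBM computes $\sqrt2$ on $[1,2]$. If the third starting point of that example is varied near the root, the Q-order is $m+1$ almost everywhere but only $m$ on a residual set. For real analytic functions, a one-term modification restores a finite error constant and eventually encloses the root, with no further evaluations.

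**Keywords:** root-finding, progressive formulae, inverse interpolation, asymptotic error constant, Q-order.

## §1 Introduction

The local behaviour of a root-finding method is usually described by its order $p$ and its asymptotic error constant $\lim e_{n+1}/e_n^p$, where $e_n=t_n-t^\star$ is the error. For Newton's method the constant is $f''(t^\star)/(2f'(t^\star))$.

Interpolation at a fixed number of previous iterates, with $m$ data at each, is well understood [9, 12]. The order is less than $m+1$, and generically the constant is given by finitely many derivatives at the root. Brent, Winograd and Wolfe [3] proved that $m+1$ is the best possible order and that interpolation attains it. The progressive formulae in [4, 5, 13] use all previous iterates and aim at this order.

Order $m+1$ in the R-sense does not control individual steps. These are measured by the Q-order $\liminf\log|e_{n+1}|/\log|e_n|$. See [10] for the distinction, and [11] for a study of the secant method. Corollaries 1 and 2 of [13] assert the stepwise estimates $e_{n+1}=O(e_n^2)$ and $e_{n+1}=O(|e_n|^3)$ for the RBM without and with derivatives. (The first is printed with exponent 3, but its proof has exponent 2.) To our knowledge, the error constant of such a formula has not been determined.

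This paper determines it for polynomials, under the hypotheses of Theorems 2 and 3, both for the RBM and for inverse interpolation at all previous iterates. The constant is global. For the RBM it typically comes from a tangent drawn from the origin to the graph of $f$, and the point of tangency may lie outside the given interval or be non-real. In the non-real case the two estimates above generically fail, and the ratios follow a Cauchy law. Theorem 4 shows that the Q-order can then drop by a whole unit, and Theorem 5 gives a remedy.

## §2 The error of a progressive formula

### 2.1 Preliminary theory

We use Weyl's theorem that an irrational rotation is equidistributed [8], and two classical results on a series $F(z)=\sum F_kz^k$.

**Theorem A** (Fabry [2, 6]). If $F_k/F_{k+1}\to v\in\mathbb C\setminus\{0\}$, then $v$ is a singular point of $F$ on its circle of convergence.

**Theorem B** (Darboux; see [7, Chapter VI]). Let $F$ have finitely many singular points on its circle of convergence. Suppose that near each of them, $v$, it is a convergent series in powers of $(1-z/v)^{1/p}$, for some integer $p\ge1$, with finitely many negative exponents. Let $B_v(1-z/v)^{\nu_v}$ be the first nonzero term whose exponent is not a nonnegative integer. Then
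$$F_k=\sum_v v^{-k}k^{-\nu_v-1}\left(\frac{B_v}{\Gamma(-\nu_v)}+o(1)\right).$$
For a single singular point with $p=2$ and $\nu_v=1/2$, the term $o(1)$ equals $\mathrm{const}/k+O(k^{-2})$.

### 2.2 The formulae and their obstacles

Let $t^\star$ be a simple root of a holomorphic function $f$. Let $\alpha+\beta s$ be the linear interpolant of $f$ at $a$ and $b$, and put $s^\star=-\alpha/\beta$. For the RBM we assume $\alpha\beta t^\star\ne0$ and set
$$U(t)=\frac{\alpha}{f(t)-\beta t},\qquad Y(t)=tU(t)-s^\star=\frac{f(t)U(t)}{\beta},\qquad X(u)=\frac{s^\star}{u}.\tag{1}$$
For inverse interpolation we set $U(t)=t$, $Y=f$ and $X(u)=u$. Unless stated otherwise, the results hold for both choices. In both, $Y(t^\star)=0$ and $X(U(t^\star))=t^\star$, and the numbers
$$\mu=Y'(t^\star),\qquad \chi=X'(U(t^\star))$$
are nonzero.

Fix $m\ge1$ and starting points $t_0,t_1,t_2$. Throughout, $N=m(n+1)$. We call $y_j=Y(t_j)$ a *node*, and write $G_j$ for the germ at $y_j$ with $G_j\circ Y=U$ near $t_j$. Let $P_n$ be the polynomial of degree less than $N$ which interpolates $G_j$ with multiplicity $m$ at $y_j$, for $0\le j\le n$. If an iterate is repeated, the multiplicities are added. The progressive formula is
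$$t_{n+1}=X(P_n(0)),\qquad n\ge2.\tag{2}$$

In the notation of [13], Eqs. (5), (6) and (12) there give $s_j=t_jU(t_j)$, $\gamma_j=U(t_j)$ and $\kappa_j=U'(t_j)/Y'(t_j)$. Hence $m=1$ and $m=2$, with starting points $a$, $b$, $(a+b)/2$, are the two versions of the RBM.

A *run* is a sequence given by (2) such that

- $Y$ and $U$ are holomorphic at every $t_j$, and $Y'(t_j)\neq0$;
- all nodes are nonzero, and $y_i=y_j$ only if $t_i=t_j$;
- $t_n\to t^\star$.

We study the ratios $\rho_n=e_{n+1}/e_n^{m+1}$ along a run.

Let $\tau$ be the local inverse of $Y$ with $\tau(0)=t^\star$. Put $G=U\circ\tau$, and let $R_0$ be the radius of convergence of $G$ at $0$. A node in $|y|<R_0$ is *stray* if $G$ does not satisfy the interpolation conditions imposed there. The *obstacles* are the stray nodes and the singular points of $G$ on $|y|=R_0$. Let $R$ be their least modulus, with $R=\infty$ if there are none. The obstacles of modulus $R$ are called *nearest*.

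A run is *regular* if, at every node on $|y|=R_0$, the function $G$ is holomorphic and satisfies the interpolation conditions. For example, suppose that a real run and its limit lie in an interval on which $Y$ and $U$ are holomorphic and $Y'\ne0$. Then $U\circ Y^{-1}$ continues $G$ through all the nodes, so the run is regular and has no stray node.

### 2.3 Reduction to Taylor coefficients

Given a run, choose $r>0$ so that $\tau$ and $G$ are holomorphic on $|y|\le r$, no node lies on $|y|=r$, and $t_j=\tau(y_j)$ whenever $|y_j|<r$. Let $\mathcal C$ consist of the circle $|y|=r$ and small disjoint circles, exterior to it, around the finitely many remaining nodes. Define $\tilde G=G$ on and inside the first circle, and $\tilde G=G_j$ on and inside the circle around $y_j$. Put
$$\Omega_n(y)=\prod_{j=0}^n(y-y_j)^m,\qquad D_n=\frac1{2\pi i}\int_{\mathcal C}\frac{\tilde G(y)}{y\,\Omega_n(y)}\,dy .$$

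The function $P_n/(y\Omega_n)$ is $O(y^{-2})$ at infinity and $\mathcal C$ encloses all its poles, so its integral vanishes. The only possible pole of $(\tilde G-P_n)/(y\Omega_n)$ inside $\mathcal C$ is $0$. Hence
$$G(0)-P_n(0)=\Omega_n(0)D_n.\tag{3}$$

**Lemma 1.** Every run satisfies $e_n=O(\exp(-\sigma(m+1)^n))$ for some $\sigma>0$, and
$$\rho_n=(-\mu)^m\frac{D_n}{D_{n-1}}\bigl(1+O(|e_n|+|e_{n+1}|)\bigr).\tag{4}$$

**Proof.** Since $X$ is a Möbius map, (2) and (3) give
$$e_{n+1}=-\chi\,\Omega_n(0)D_n\,(1+O(e_{n+1})).\tag{5}$$
Dividing two consecutive instances and using $y_n=\mu e_n(1+O(e_n))$, we obtain (4).

The nodes stay at distance at least some $\delta>0$ from $\mathcal C$, so $D_n=O(\delta^{-N})$. With $\Pi_n=\prod_{j\le n}(|y_j|/\delta)^m$, it follows that $y_{n+1}=O(\Pi_n)$ and $\Pi_{n+1}=O(\Pi_n^{m+1})$. Since $\Pi_n\to0$, the decay estimate follows. ∎

Thus the R-order is at least $m+1$. A bound on $\rho_n$, however, needs a *lower* bound on $|D_{n-1}|$. This is what is missing from the last step of Eqs. (20) and (21) of [13].

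**Lemma 2.** Fix points $t_0,t_1$ at which $Y,U$ are holomorphic and $Y'\ne0$, with $y_0,y_1$ distinct and nonzero. There are a disc $V$ centred at $t^\star$ and constants $M,\delta>0$ with the following property. For $t_2=x\in V$ and $n\ge2$, the iterate $t_n=\tau(y_n)$ is holomorphic in $x$, and
$$|y_n|\le\frac\delta2,\qquad |y_{n+1}|\le M\prod_{j=2}^n(|y_j|/\delta)^m.\tag{6}$$
The sequence either is a run or reaches $t^\star$ and stays there. The decay estimate of Lemma 1 is uniform on $V$.

**Proof.** Construct $\mathcal C$ with a small $r<\min(|y_0|,|y_1|)$, and put $\delta=r/2$. Suppose that $t_j=\tau(y_j)$ and $|y_j|\le\delta/2$ for $2\le j\le n$. Then (3) holds, both sides being zero if some node is zero. It shows that $P_n(0)$ is holomorphic in $x$, and that $|G(0)-P_n(0)|$ is at most a fixed multiple of the product in (6).

This product is at most $(|y_2|/\delta)^m$, so for small $V$ the induction continues. It is also at most $2^{-m(n-1)}$, which makes the last step of Lemma 1 uniform. ∎

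By Lemma 1, the product
$$H(y)=\prod_{j=0}^\infty(1-y_j/y)^{-m}$$
is meromorphic and has no zeros in $\mathbb C\setminus\{0\}$. Define
$$F_k=\frac1{2\pi i}\int_{\mathcal C}\frac{\tilde G(y)H(y)}{y^{k+1}}\,dy,\qquad F(z)=\sum_{k\ge0}F_kz^k .$$

**Lemma 3.** For a regular run, $D_n=F_N+O(\varepsilon^n)$ for every $\varepsilon>0$. The series $F$ has radius of convergence $R$, and its singular points on $|z|=R$ are exactly the nearest obstacles. A stray node is a pole of $F$. At a singular point $v$ of $G$ on $|z|=R_0$, the functions $F-GH$ and $H$ are holomorphic and $H(v)\ne0$.

**Proof.** On $\mathcal C$ we have
$$y^N/\Omega_n(y)=H(y)\Bigl(1+O\Bigl(\sum_{j>n}|y_j|\Bigr)\Bigr).$$
The first assertion therefore follows from Lemma 1.

For $|z|<r$, summing the series gives $F(z)=\frac1{2\pi i}\int_{\mathcal C}\tilde GH\,(y-z)^{-1}dy$. Take $r'<r$ such that no node satisfies $r'\le|y|\le r$. For $r'<|z|<r$, shrinking the first circle to radius $r'$ gives
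$$F(z)=G(z)H(z)-\sum_{|y_j|>r}S_j(z)+B(z).$$
Here the sum is over distinct nodes, $S_j$ is the principal part of $G_jH$ at $y_j$, and $B$ is holomorphic in $|z|>r'$.

This identity continues $F$ meromorphically to $|z|<R_0$. At a node $y_j$ where $G$ is holomorphic, $F$ has the same principal part as $(G-G_j)H$. This part vanishes exactly when $G$ satisfies the interpolation conditions at $y_j$. By regularity, no singular point of $G$ on $|z|=R_0$ is a node. The remaining assertions follow. ∎

## §3 The asymptotic error constant

### 3.1 Analytic functions

**Theorem 1.** Let $m=1$. Every regular run satisfies
$$\limsup_{n\to\infty}|\rho_3\rho_4\cdots\rho_n|^{1/n}=|\mu|/R .$$
If $\rho_n$ has a finite nonzero limit $K$, then $-\mu/K$ is a nearest obstacle.

**Proof.** By (4), $|\rho_3\cdots\rho_n|^{1/n}=(1+o(1))|\mu||D_n|^{1/n}$. Lemma 3 and the Cauchy–Hadamard formula give the first assertion.

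If $\rho_n\to K\ne0$, then $D_{n-1}/D_n\to-\mu/K$, so $D_n$ decays at most geometrically. Lemma 3 gives $F_{n+1}/D_n\to1$, and Theorem A applies. ∎

### 3.2 Polynomials

In this subsection and in §4, $f$ is a polynomial of degree $d\ge2$, and for the RBM we also assume $f(0)\ne0$. Then $Y$ is a rational function of degree $d$, and every pole of $U$ on the Riemann sphere is a pole of $Y$.

**Lemma 4.** The radius $R_0$ is finite. Every singular point $v$ of $G$ on $|y|=R_0$ equals $Y(c)$, where $c=\lim_{y\to v}\tau(y)$ is a critical point of $Y$ on the sphere. If $p$ is the local degree of $Y$ at $c$, then $G$ is a convergent power series in $(1-y/v)^{1/p}$ near $v$. If $c$ is finite and $p=2$, the exponent $1/2$ occurs.

**Proof.** The function $\tau$ equals $G$ or $(s^\star+y)/G$. It is therefore meromorphic in $|y|<R_0$, where $Y(\tau(y))=y$. If $R_0$ were infinite, the algebraic function $\tau$ would be rational, which forces $d=1$.

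Near $v$, the function $\tau$ is a branch of the inverse of $Y$ at some $c\in Y^{-1}(v)$, and $U$ is holomorphic at $c$. This gives the expansion, and $p\ge2$ because $v$ is singular.

Finally, $U'(c)\neq0$ for finite $c$. This is clear when $U(t)=t$. For the RBM, $Y'(c)=0$ gives $cU'(c)=-U(c)\ne0$. ∎

Write each obstacle as $v=Y(c)$, where $c$ is the critical point of Lemma 4 or the iterate giving a stray node. Put $K=-\mu/v$. From (1), with $c/f(c)=0$ at $c=\infty$,
$$K=\frac{f'(t^\star)}{t^\star}\left(\frac1\beta-\frac{c}{f(c)}\right)\quad\text{for the RBM}.\tag{7}$$
For inverse interpolation, $K=-f'(t^\star)/f(c)$.

For the RBM, $Y'=\alpha(f-tf')/(f-\beta t)^2$. Thus a finite critical point $c$ in Lemma 4 is a point at which the tangent to the graph of $f$ passes through the origin.

**Theorem 2.** If a regular run has exactly one nearest obstacle $v=Y(c)$, then $\rho_n\to K^m$. If $c$ is a finite simple critical point, then
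$$\rho_n=K^m\left(1-\frac{3}{2(n+1)}+O(n^{-2})\right).\tag{8}$$

**Proof.** Lemmas 3 and 4 and Theorem B give $D_n=v^{-N}N^{-\nu-1}(C+o(1))$ with $C\ne0$. Substituting in (4) gives the limit. In the special case, the last part of Theorem B gives
$$D_n/D_{n-1}=v^{-m}\bigl(n/(n+1)\bigr)^{3/2}\bigl(1+O(n^{-2})\bigr),$$
and (8) follows. ∎

We say that the data are *real* if $f,a,b$ and the starting points are real.

**Theorem 3.** Let a regular run with real data have exactly two nearest obstacles, $v=Re^{i\theta}$ and $\bar v$, where $\theta/\pi$ is irrational. Then, for every interval $I\subset\mathbb R$,
$$\lim_{k\to\infty}\frac{\#\{n\le k:\rho_n\in I\}}{k}=\frac1\pi\int_I\frac{|\operatorname{Im}K^m|}{|u-K^m|^2}\,du .\tag{9}$$
In particular, the ratios are dense in $\mathbb R$, and the estimate $e_{n+1}=O(|e_n|^{m+1})$ fails. For $m=1$, the iterates exceed the root with frequency $1-|\arg K|/\pi$, where $\arg K\in(-\pi,\pi)$.

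**Proof.** The contributions of $v$ and $\bar v$ in Theorem B are conjugate. Hence, for some $A>0$ and real $\varphi$,
$$D_n=R^{-N}N^{-\nu-1}\bigl(A\cos\psi_n+o(1)\bigr),\qquad \psi_n=\varphi-N\theta .$$
Also $K^m=(-\mu/R)^me^{-im\theta}$. Fix $\varepsilon>0$. Along the indices with $|\cos\psi_{n-1}|\ge\varepsilon$, formula (4) gives
$$\rho_n=\operatorname{Re}K^m-\operatorname{Im}K^m\,\tan\psi_{n-1}+o(1).$$

By Weyl's theorem, $\psi_n$ is equidistributed modulo $\pi$. The omitted indices therefore have density $O(\varepsilon)$. The tangent of a uniform angle has the standard Cauchy distribution, so letting $\varepsilon\to0$ proves (9).

For $m=1$, the numbers $e_{n+1}$ and $\rho_n$ have the same sign. Taking $I=(0,\infty)$ gives the last assertion. ∎

**Corollary 1.** For every real $f$ as above there is a countable set of slopes with the following property. If $\beta$ lies outside it, every regular real run of the RBM without stray nodes satisfies the hypotheses of Theorem 2 or of Theorem 3. For a quadratic with real roots of opposite signs, it satisfies those of Theorem 3.

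**Proof.** The possible values of $c/f(c)$ in (7) form a finite set $W$ depending only on $f$. The nearest obstacles correspond to a subset of $W$ which is closed under conjugation and whose points are equidistant from $1/\beta$.

Two distinct points that are not conjugate are equidistant from at most one real number. For non-real $w\in W$, the argument of $1/\beta-w$ is strictly monotone in $1/\beta$, so it is a rational multiple of $\pi$ for only countably many $\beta$. We exclude all these slopes.

For the quadratic, $Y$ has exactly two critical points, and $c^2$ is the product of the roots. Hence $c$ and $f(c)/c=f'(c)$ are non-real. ∎

## §4 The Q-order in the oscillating case

Put $q_n=\log|e_{n+1}|/\log|e_n|$, and regard the iterates as functions of $x=t_2$.

**Theorem 4.** Let the data be real and let all roots of $f$ be simple. Suppose that the singular points of $G$ on $|y|=R_0$ are exactly $R_0e^{\pm i\theta}$, with $\theta/\pi$ irrational. Fix $t_0,t_1$ as in Lemma 2, with $y_0,y_1$ neither stray nor on this circle. If $m=1$, assume also that $t_3'(t^\star)\ne-1$. Then there is an interval $J$ around $t^\star$ with the following properties.

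1. The iteration reaches $t^\star$ exactly for a countable dense set of $x\in J$. Every other $x\in J$ gives a run satisfying (9).
2. For almost every $x\in J$, both $\rho_n$ and $1/\rho_n$ are $O(n^{1+\varepsilon})$ for every $\varepsilon>0$, and $q_n\to m+1$.
3. For a residual set of $x\in J$, $\liminf q_n=m$ and $\limsup q_n=\infty$.

**Proof.** Here $R=R_0$, and we write $v=Re^{i\theta}$. Take $V$ from Lemma 2, so small that $|e_n|<1$ for $n\ge2$.

*Step 1: uniform asymptotics.* For $x\in V$, the function $H(y,x)$ is holomorphic and uniformly bounded on a fixed annulus $R-\eta\le|y|\le R+\eta$. Its Laurent coefficients there satisfy $h_k(x)R^k=O(\lambda^{|k|})$ for some $\lambda<1$.

Let $g_k$ be the Taylor coefficients of $G$, with $g_k=0$ for $k<0$. There is no stray node, so we may expand the first circle of $\mathcal C$ into the annulus. This gives, uniformly in $x$,
$$D_n(x)=\sum_k h_k(x)g_{N-k}+O((R+\eta)^{-N}).$$

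By Theorem B, $g_k=R^{-k}k^{-\nu-1}(Ce^{-ik\theta}+\bar Ce^{ik\theta}+o(1))$ with $C\ne0$. In particular, $N^{\nu+1}R^{N-k}g_{N-k}=O((1+|k|)^{\nu+1})$. Dominated convergence yields
$$d_n(x):=N^{\nu+1}R^ND_n(x)=CH(v,x)e^{-iN\theta}+\bar CH(\bar v,x)e^{iN\theta}+o(1)$$
uniformly on $V$. For real $x$ this reads
$$d_n(x)=A(x)\cos(\varphi(x)-N\theta)+o(1),\qquad A(x)>0,\tag{10}$$
where $\varphi(x)=\arg(CH(v,x))$. By Cauchy's estimates, (10) may be differentiated on compact subintervals.

*Step 2: the phase moves.* By (6), $y_j=O(|x-t^\star|^2)$ for $j\ge4$, and also for $j=3$ if $m\ge2$. Differentiating $\log H(v,x)$, we obtain
$$\varphi'(t^\star)=m\mu\,\bigl(1+t_3'(t^\star)\bigr)\operatorname{Im}(1/v)\ne0 .$$
Choose a compact interval $J\subset V$ around $t^\star$ on which $\varphi'\ne0$. Since $\sin m\theta\ne0$, (10) gives $n_0$ and $M_1,M_2>0$ such that, on $J$ and for $n\ge n_0$,
$$|d_n|+|d_n'|\ge M_1,\qquad |d_{n-1}|+|d_n|\ge M_1,\qquad |d_n|+|d_n''|\le M_2.\tag{11}$$

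*Step 3: termination.* By induction, each $t_n$ is a rational function of $x$. Indeed, outside a finite set of $x$ the pattern of coincident nodes is fixed, and (2) is then a single rational expression. Lemma 2, applied at another root $t^{\star\star}$ of $f$, gives $t_n(t^{\star\star})=t^{\star\star}$ for $n\ge2$. So $e_n\not\equiv0$, and the iteration terminates for only countably many $x$. Theorem 3 applies to all other $x\in J$.

The phase $\varphi$ is strictly monotone, and the angles $N\theta$ are dense modulo $2\pi$. By (10), on every subinterval of $J$ some $d_l$ changes sign. At a zero of $d_l$ we have $e_{l+1}=0$. This proves the first assertion.

*Step 4: almost every $x$.* Cut $J$ into finitely many intervals of length at most $M_1/(4M_2)$. Let $0<u<M_1/2$ and $n\ge n_0$. By (11), $|d_n'|\ge M_1/4$ throughout each of these intervals that meets $\{|d_n|\le u\}$. Hence this set has measure $O(u)$, uniformly in $n$.

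By the Borel–Cantelli lemma, almost every $x$ satisfies $|d_n(x)|\ge n^{-1-\varepsilon}$ for all large $n$. Together with (4) and (11), this bounds $\rho_n$ and $1/\rho_n$. Since $q_n=m+1+\log|\rho_n|/\log|e_n|$, Lemma 1 gives $q_n\to m+1$.

*Step 5: residual $x$.* For $k\ge n_0$, let $O_k$ be the open set of $x$ for which some $n>k$ satisfies
$$e_{n+1}\ne0,\qquad q_n<m+1/k,\qquad q_{n-1}>k .$$
We show that $O_k$ is dense. Given a subinterval of $J$, shrink it to avoid the zeros of $e_2,\dots,e_k$. By Step 3 it contains a point $x_0$ at which the iteration terminates. Let $n>k$ be the first index with $e_n(x_0)=0$.

At $x_0$ we have $\Omega_{n-1}(0)\ne0$ and $D_{n-1}=0$, so $D_n\ne0$ by (11). As $x\to x_0$, the error $e_n$ tends to zero, while $e_{n-1}$ and, by (5), $e_{n+1}/e_n^m$ have finite nonzero limits. Thus $q_n\to m$ and $q_{n-1}\to\infty$, which proves density.

Finally, (6) gives $e_{n+1}=O(|e_n|^m)$, so every run has $\liminf q_n\ge m$. The third assertion therefore holds on $\bigcap_kO_k$, with the countable terminating set removed. ∎

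## §5 Examples

**Example 1.** Apply the RBM to $f(t)=t^2-2$ on $[1,2]$, with $t_2=3/2$. We verify all hypotheses of Theorem 3, including convergence.

Here $\alpha=-4$, $\beta=3$ and $s^\star=4/3$. The function $Y$ maps $[1,2]$ onto $[-1/3,2/3]$ with $Y'>0$. Solving (1) gives
$$G(y)=\frac{-3y+\sqrt{Q(y)}}4,\qquad Q(y)=9y^2+8\left(y+\tfrac43\right)^2=17(y-v)(y-\bar v).$$
On $[-1/3,2/3]$ we have $Q\ge9$, so $|y-v|\ge\ell:=3/\sqrt{17}$.

For $|\omega|=1$, the function $\sqrt{(1-\omega z)(1-\bar\omega z)}$ has constant term 1 and mean square at most 2 on $|z|=1$. By Parseval's identity, its Taylor coefficients have modulus at most 1. Rescaling at a point $y$ of our interval gives, for $N\ge2$,
$$|G^{(N)}(y)|/N!\le\tfrac{\sqrt{17}}4|y-v|^{1-N}\le\tfrac34\ell^{-N}.$$
As long as the iterates lie in $[1,2]$, the interpolation remainder formula therefore yields
$$|G(0)-P_n(0)|\le\frac34\prod_{j=0}^n(|y_j|/\ell)^m.\tag{12}$$

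The first three nodes are $-1/3$, $2/3$ and $4/51$, so the right side is below $0.035$ for $n=2$. Since $G(0)=2\sqrt2/3$, any such bound places $t_{n+1}$ in $[4/3,3/2]$, where $|Y|\le4/51<\ell/9$. By induction, $t_n\to\sqrt2$. All iterates are rational, so the iteration never terminates. It is a regular run without stray nodes, and its obstacles are $v$ and $\bar v$.

The points of tangency are $c=\pm i\sqrt2$, and (7) gives
$$K=\frac23\pm\frac{i}{\sqrt2},\qquad K^2=-\frac1{18}\pm\frac{2\sqrt2}{3}\,i .$$
The number $2\cos2\theta=-2/17$ is not an algebraic integer, so $\theta/\pi$ is irrational. Theorem 3 gives the distributions in Table 1. Without derivatives, about 74% of the iterates exceed $\sqrt2$.

Table 1. Cauchy distributions of the error ratios in Example 1.

| Version of the RBM | Ratio | Location | Scale |
|---|---|---|---|
| without derivatives | $e_{n+1}/e_n^2$ | $2/3$ | $1/\sqrt2$ |
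| with derivatives | $e_{n+1}/e_n^3$ | $-1/18$ | $2\sqrt2/3$ |

The formulae of [13] make no provision for a repeated node. On this example they therefore either break down or violate Corollaries 1 and 2 there.

Theorem 4 also applies when $t_2$ is varied near $\sqrt2$. Indeed, $R_0=\sqrt{128/153}>2/3$. For $m=1$, we have $|\chi|=3/2$ and $\mu=8/9$, so (12) gives
$$|t_3'(\sqrt2)|\le\tfrac32\cdot\tfrac34\cdot\tfrac29\,\ell^{-3}\cdot\tfrac89<0.6 .$$

**Example 2.** As a numerical illustration, take Example 1 of [13], where $f$ is a multiple of $(5t-2)(4-t)(t+10)^2$ on $[0,1]$. The critical values of $Y$ are approximately $0$, $-0.424$, $0.759$ and a conjugate pair of modulus $1.44$. The value $0.759$ belongs to $c\approx1.530$, which lies outside $[0,1]$.

Since $Y'>0$ on $[0,c)$, and the image of this interval contains the first two critical values, $G$ is holomorphic at both. The nearest obstacle is thus $Y(c)$, and $K\approx-1.437$.

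At $n=7$, the first two terms of (8) predict $|\rho_7|\approx1.17$ for $m=1$ and $1.68$ for $m=2$. Table 1 of [13] gives $1.2$ and $1.8$. Both agree with the prediction within the rounding of the tabulated errors.

## §6 A modified formula that encloses the root

The oscillation can be removed by overshooting deliberately, an idea familiar from enclosing methods such as [1]. The size of the overshoot is read from the interpolation coefficients, so no knowledge of the obstacles is needed.

Let $z_0,z_1,\dots$ list $y_0,y_1,\dots$ in order, each $m$ times, and write
$$P_n(y)=\sum_{k<N}\xi_k\prod_{i<k}(y-z_i).$$

**Algorithm 1.** The modified progressive formula.

**Input:** A real analytic function $f$ and real starting points $t_0,t_1,t_2$.

**Output:** Approximations $t_n$ of a root.

1. Set $n=2$.
2. If $f(t_n)=0$, stop. Otherwise compute the new coefficients $\xi_k$, $k<N$.
3. Let $\Lambda_n\ge2$ be the least integer such that $|\xi_k|\le(\Lambda_n-1)^k$ for $1\le k<N$.
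4. Set $t_{n+1}=X(P_n(0))+(-1)^n\Lambda_n^N|\Omega_n(0)|$.
5. Increase $n$ by one and return to Step 2.

Runs of this algorithm are defined as in §2.2.

**Theorem 5.** Let $f$ be real analytic with a simple real root $t^\star$.

1. For real $t_0,t_1$ as in Lemma 2, and real $t_2$ close enough to $t^\star$, Algorithm 1 reaches $t^\star$ or gives a run.
2. Along every run, $\Lambda_n$ is eventually a constant $\Lambda$, consecutive iterates eventually enclose $t^\star$, and
$$\lim_{n\to\infty}\frac{|e_{n+1}|}{|e_n|^{m+1}}=\lim_{n\to\infty}\frac{|t_{n+2}-t_{n+1}|}{|t_{n+1}-t_n|^{m+1}}=(\Lambda|\mu|)^m .$$

**Proof.** We begin with the second assertion. Formula (3) does not depend on how the nodes were chosen, and neither does
$$\xi_k=\frac1{2\pi i}\int_{\mathcal C}\frac{\tilde G(y)}{\prod_{i\le k}(y-z_i)}\,dy=O(\delta^{-k}).$$
So the nondecreasing integers $\Lambda_n$ are bounded, and hence eventually constant. Moreover, (3) shows that $P_n(0)\to G(0)$.

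For large $n$ we have $(\Lambda-1)|z_i|\le1/2$ for all $i\ge N$. Therefore
$$|G(0)-P_n(0)|\le\sum_{k\ge N}|\xi_k|\prod_{i<k}|z_i|\le2(\Lambda-1)^N|\Omega_n(0)|.$$
The added term thus dominates the error:
$$e_{n+1}=(-1)^n\Lambda^N|\Omega_n(0)|\,(1+o(1)).$$
The signs eventually alternate, and $|e_{n+1}/e_n|\sim(\Lambda|y_n|)^m$. Since $y_n\sim\mu e_n$ and $|t_{n+1}-t_n|\sim|e_n|$, both limits follow.

For the first assertion, the bound on $\xi_k$ is uniform under the induction hypothesis of Lemma 2. Hence $\Lambda_n\le\bar\Lambda$ for a fixed $\bar\Lambda$. That induction then goes through with $\delta$ replaced by $\min(\delta,1/\bar\Lambda)$. ∎

For $m=1$, the enclosure widths converge Q-quadratically with one evaluation per step, which is efficiency index 2. The enclosing methods of [1] reach about 1.67. They are globally convergent and need only finite smoothness, whereas Theorem 5 is local and needs analyticity.

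## §7 Discussions and conclusions

In the R-sense, the orders reported for the univariate RBM in [13] are confirmed by Lemma 1. For polynomials, the individual steps are governed by a number $K$ determined away from the root. Under the hypotheses of Theorem 2, $K^m$ is the asymptotic error constant. Under those of Theorem 3 no such constant exists, and $K^m$ gives the location and scale of a Cauchy law.

All results concern exact arithmetic and simple roots. We have not described the distribution of the ratios for rational angles or for other ties between obstacles. Theorem 4 also does not decide the Q-order for a prescribed starting point. In particular, we do not know whether it equals $m+1$ for $t_2=3/2$ in Example 1.
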